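# Inductive-deductive systems: optimal rates for every oracle, and the exact role of proof length

Claude

*Autonomous unpublished manuscript*

**Abstract:** An inductive-deductive system receives random statements of an unknown theory and proposes axioms meant to prove the next ones. Baskiotis, Sebag and Teytaud showed that a finitely describable theory can be learned quickly with the halting oracle, and without an oracle when proof lengths have finite variance. This paper determines exactly how far each assumption can be weakened.

Over arithmetic or set theory, the best convergence rate available with a given oracle is one of three. It is exponential if the oracle computes the halting problem. It is $1/n$, with optimal constant 1, if the oracle computes a completion of Peano arithmetic but not the halting problem. Otherwise it is arbitrarily slow.

Without an oracle, any computable tail bound on proof lengths yields an exponential rate in polynomial time. A tail bound with no computable majorant yields no computable rate.

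**Key words:** Deduction, Induction, Universal learning rates, Turing degrees

## 1 Introduction

A system that extends an incomplete theory from examples faces two risks. Weak axioms leave further examples undecided, and strong axioms may be inconsistent. Baskiotis, Sebag & Teytaud (2007), cited below as BST, gave this problem a statistical form. The present paper asks how much computational power is needed to control both risks at a given rate.

**Formalisation.** Fix a consistent, recursively axiomatized first-order theory $\mathfrak Z$. We write $A\vdash e$ when $\mathfrak Z\cup A$ proves the statement $e$. Consistency always means consistency with $\mathfrak Z$, and a *theorem* is a theorem of $\mathfrak Z$.

Examples $e_1,e_2,\dots$ are drawn independently from a distribution $M$ on statements. An *$X$-learner* is a total function, computable with oracle $X$, which maps $(e_1,\dots,e_n)$ to a finite description of an axiom set $A_n$. The description itself does not use the oracle. The loss is

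$$L_n=M\{e:\ A_n\nvdash e\ \text{ or }\ A_n\vdash\neg e\}.$$

This is the sum of the relative incompleteness and the falsity of BST. It equals 1 when $A_n$ is inconsistent.

**Goals of the study.** Suppose that the support of $M$ follows from a consistent, finitely described axiom set, and let $A^*$ be the shortest one. BST state two main results.

- Their Theorem 3 uses the halting oracle. It gives $\mathbb E L_n=O(\log n/n)$, and almost surely $L_n=0$ for large $n$.
- Their Theorem 5 uses no oracle, and assumes that the length of the shortest proof of an example from $A^*$ has finite variance. It searches all proofs of length about $n^3$, in exponential time, and its guarantees fail with probability $O(1/n^2)$.

We seek the optimal rate for every oracle, and a necessary and sufficient replacement for the variance assumption. Rates hold for each fixed $M$, so the constants $C,c>0$ below may depend on $M$.

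**Related work.** Bousquet *et al.* (2021) proved that the optimal distribution-dependent rate of a concept class is exponential, linear or arbitrarily slow. Their learners are unrestricted, and the combinatorics of the class selects the case. Here the learning problem is fixed, and the oracle selects the case.

Ryabko (2005) and Soloveichik (2008) showed that computable learners of computable classifiers lack sample bounds that uncomputable learners enjoy. Their hard instance changes with the bound to be violated, whereas our lower bounds use one distribution for infinitely many $n$. Kalociński & Steifer (2025) separate computable from unrestricted universal learning in the online model.

In inductive inference, Adleman & Blum (1991) proved that the oracles which identify all total computable functions in the limit are the high ones. Fortnow *et al.* (1994) treat other success criteria. These works do not concern statistical rates. Computable bounds on the difficulty of examples go back to Blum & Blum (1975) and, for logical theories, to Shapiro (1981).

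Several tools below are borrowed. Locks are a probabilistic form of the locking sequences of Blum & Blum. The averaging over labels, and the construction of a hard distribution scale by scale, follow the classical lower bounds in Devroye *et al.* (1996). The bound $1/(n+1)$ is a leave-one-out argument, as in Haussler *et al.* (1994).

**Overview of the paper.** Section 2 fixes the setting. Section 3 classifies the oracles (Theorem 1). Section 4 gives the polynomial-time learner (Theorem 2) and shows that its assumption is necessary (Theorem 3). Appendix A states the classical facts used, and Appendix B contains the main proofs.

## 2 Formal background

Descriptions are binary strings $H_1,H_2,\dots$, listed by length $DL$ and then lexicographically. We identify each with the axiom set it denotes. We assume that the empty set has a description, that finitely many statements can be added to a description effectively, and that the relation "the binary string $\pi$ is a proof of $e$ from $H_j$" is decidable. For running times, these two operations are assumed polynomial.

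This covers finite lists of axioms and schemas. It also covers programs that enumerate axioms, provided a proof includes the computations producing the axioms it uses.

Let $\ell_A(e)$ be the length of the shortest proof of $e$ from $A$, or $\infty$ if there is none. Let $\mathcal M$ be the set of distributions whose support is proved by some consistent $H_j$, and let $A^*=H_{j^*}$ be the first such description. Let $\mathcal M_1\subseteq\mathcal M$ consist of the distributions whose support is proved by a single consistent statement.

The upper bounds need nothing more. For the lower bounds we assume that $\mathfrak Z$ is *effectively inseparable*, in the following form.

**(EI)** For each partial computable $\{0,1\}$-valued function $\chi$, there is a computable map $a\mapsto\sigma_a$ to statements such that $\sigma_a$ is a theorem if $\chi(a)=1$, and $\neg\sigma_a$ is a theorem if $\chi(a)=0$.

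This is stronger than the essential undecidability assumed by BST. It holds for their examples, arithmetic and set theory (Appendix A.1).

Write $(\varphi_z)$ for a standard numbering of the partial computable functions, $K$ for the halting set, and $K_s$ for its part enumerated by stage $s$.

**Lemma 1 (classical):** *There is a computable map $x\mapsto\rho_x$ such that $\rho_x$ is a theorem if and only if $x\in K$.*

**Proof:** Apply (EI) to $\chi(a)=\varphi_a(0)$, restricted to the values 0 and 1. By the recursion theorem, compute from $x$ an index $a$ of the following program. It enumerates $K$ and the theorems in parallel, returns 1 if $x\in K$ appears first, and returns 0 if $\sigma_a$ appears first. The output 0 would make $\mathfrak Z$ inconsistent. So if $x\in K$ the output is 1 and $\sigma_a$ is a theorem, and if $x\notin K$ then $\sigma_a$ is not a theorem. Take $\rho_x=\sigma_a$. □

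An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. Every oracle that computes $K$ has PA degree, and the converse fails.

## 3 The finite description length case

**Theorem 1:** *Let $X$ be any oracle.*

1. **Exponential rate.** *If $X$ computes $K$, some $X$-learner satisfies $\mathbb E L_n\le P(A_n\ne A^*)\le Ce^{-cn}$ for every $M\in\mathcal M$. For every learner, some $M\in\mathcal M_1$ gives $\mathbb E L_n\ge2^{-n-1}$ infinitely often.*

2. **Linear rate.** *Suppose that $X$ has PA degree and does not compute $K$. Some $X$-learner satisfies, for every $M\in\mathcal M$,*
$$\mathbb E L_n\le\frac1{n+1}+Ce^{-cn}.$$
*For every $X$-learner, some $M\in\mathcal M_1$ gives $\limsup_n n\,\mathbb E L_n\ge1$.*

3. **Arbitrarily slow rates.** *Suppose that $X$ does not have PA degree. For every $X$-learner and every sequence $R(n)\to0$, some $M\in\mathcal M_1$ gives $\mathbb E L_n>R(n)$ infinitely often.*

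*Moreover, in cases 2 and 3, for every $X$-learner some $M\in\mathcal M_1$ gives $P(L_n>0)\ge1/16$ infinitely often* (see Appendices B.1–B.4).

Case 1 is a routine sharpening of the analysis of BST. The contribution lies in cases 2 and 3. Case 2 improves the rate bound of their Theorem 3 with a strictly weaker oracle, and its leading constant does not depend on the target. In case 3, storing the examples still gives $\mathbb E L_n\to0$ (BST, Corollary 7), but no rate can be guaranteed.

The other conclusions of their Theorem 3 require the full halting oracle.

**Corollary 1:** *Each of the following is achieved on all of $\mathcal M$ by some $X$-learner if and only if $X$ computes $K$:*

- *(i) $n\,\mathbb E L_n\to0$;*
- *(ii) almost surely, $L_n=0$ for all large $n$;*
- *(iii) $L_n\to0$ in probability, and $\sup_n DL(A_n)<\infty$ almost surely.*

**Proof:** Sufficiency follows from case 1 and the Borel–Cantelli lemma. Necessity for (i) follows from cases 2 and 3. For (ii) and (iii), by the last assertion of Theorem 1, it suffices to show that they imply $P(L_n>0)\to0$. This is clear for (ii).

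For (iii), given $\epsilon>0$, choose $s$ with $P(\sup_n DL(A_n)>s)<\epsilon$. There are finitely many descriptions of length at most $s$, so their nonzero losses are at least some $\beta>0$. Hence $P(L_n>0)\le\epsilon+P(L_n\ge\beta)$. □

**Corollary 2:** *Some low oracle attains the rate $1/n$. A recursively enumerable (r.e.) oracle either computes $K$ or admits only arbitrarily slow rates. In particular, some high oracles admit only arbitrarily slow rates.*

**Proof:** Combine Theorem 1 with (P3) of Appendix A.2. □

## 4 Turing-computable algorithms: proofs of bounded length

For $g:\mathbb N\to\mathbb N$, let $\mathcal M(g)$ be the set of distributions $M$ for which some consistent $A=H_j$ satisfies

$$M\{e:\ell_A(e)>g(m)\}\le2^{-m}\quad\text{for all large }m.\tag{T}$$

Such an $A$ proves the support of $M$. Conversely, every $M\in\mathcal M$ belongs to some $\mathcal M(g)$.

### 4.1 Algorithmic complexity

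The algorithm of BST demands a short proof of every example, so one hard example can disqualify the target. The following learner tolerates a vanishing fraction of unproved examples. Fix a computable $g$.

1. Set $\delta_n=\lfloor\log_2n\rfloor$. Let $m_n$ be the largest $m\in\{1,\dots,n\}$ such that the computation of $g(m^2)$ ends within $n$ steps with a value at most $\delta_n$. If there is none, set $m_n=1$.
2. Call $H_i$ *accepted* if $\ell_{H_i}(\bot)>\delta_n$ and at most $n/m_n$ of the $n$ examples have $\ell_{H_i}>\delta_n$.
3. Let the *core* $B_n$ be the first accepted $H_i$ with $i\le n$, or the empty set if there is none.
4. Output $A_n=B_n\cup\{e_k:k\le n,\ \ell_{B_n}(e_k)>\delta_n\}$.

Note that $m_n\to\infty$ and that $A_n$ always proves all the examples. There are fewer than $2n$ strings of length at most $\delta_n$. The learner therefore makes $O(n^3)$ proof checks, and runs in time polynomial in the length of the sample.

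### 4.2 Axiomatic optimization

Let $\gamma>0$ be the least loss of a consistent $H_i$ with $i<j^*$, with $\gamma=1$ if there is none. We read $\ln0$ as $-\infty$.

**Theorem 2:** *Let $g$ be computable, and let a consistent $H_j$ satisfy (T) for $M$. The learner above has the following properties* (see Appendix B.5).

1. *With probability at least $1-Ce^{-cn}$, the core $B_n$ is consistent, proves the whole support of $M$, and has $DL(B_n)\le DL(H_j)$. On this event $A_n$ is logically equivalent to $B_n$, and $L_n=0$.*
2. *If $A^*$ satisfies (T), then*
$$\limsup_n\tfrac1n\ln P(B_n\ne A^*)\le\ln(1-\gamma).$$
*In particular, almost surely $B_n=A^*$ for all large $n$.*

The exponent $\ln(1-\gamma)$ is exactly that of the shortest-description rule run with the halting oracle, by (1) in Appendix B.1. The bound on description length concerns the core. On the good event, the examples appended in step 4 are redundant, although the learner has not verified this.

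**Corollary 3:** *A single polynomial-time learner satisfies both conclusions of Theorem 2, with $H_j=A^*$, whenever $\mathbb E\log(1+\ell_{A^*}(e))<\infty$.*

**Proof:** For $g(m)=2^{4^m}$, Markov's inequality gives $M\{\ell_{A^*}>g(m)\}=O(4^{-m})$. □

Compared with Theorem 5 of BST, finite variance becomes a logarithmic moment, exponential time becomes polynomial time, and the failure probability $O(1/n^2)$ becomes exponentially small. That theorem evaluates the loss using proofs of length about $n^3$. On the event $B_n=A^*$, this truncated loss of the core is $M\{\ell_{A^*}>n^3\}$, which is $O(n^{-6})$ under their assumption.

The computability of the tail bound cannot be dropped.

**Theorem 3:** *Let $g$ be nondecreasing and not bounded above by any computable function. Let $R(n)\to0$ be a computable sequence of rationals. For every learner without oracle, there is $M\in\mathcal M(g)$ such that $\mathbb E L_n>R(n)$ and $P(L_n>0)\ge1/16$ for infinitely many $n$* (see Appendix B.3).

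**Corollary 4:** *For nondecreasing $g$, the following are equivalent:*

- *$g$ has a computable majorant;*
- *some polynomial-time learner has an exponential rate on $\mathcal M(g)$;*
- *some computable learner has $\mathbb E L_n=O(R(n))$ on $\mathcal M(g)$, for a computable sequence of positive rationals $R(n)\to0$;*
- *some computable learner almost surely has $L_n=0$ for large $n$, for every $M\in\mathcal M(g)$.*

**Proof:** If $g\le h$ then $\mathcal M(g)\subseteq\mathcal M(h)$, so Theorem 2 derives the other three properties from the first. The second implies the third. If the first fails, Theorem 3 excludes the fourth. Applied to a computable rational sequence $R'\to0$ with $R'/R\to\infty$, it also excludes the third. □

## 5 Discussion

The halting oracle plays two roles in the analysis of BST, and Theorem 1 separates them. Choosing consistently between a statement and its negation, which a PA oracle can do, is exactly what is needed to guarantee some rate. The full halting problem is needed to beat $1/n$, to stop making errors, or to converge with bounded description length. Without an oracle, a computable tail bound on proof lengths restores the exponential rate.

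The results have three limits. The constants in Theorem 2 may be enormous, since each inconsistent description preceding the target must be refuted within length $\log_2n$. The lower bounds are not claimed for essentially undecidable theories that fail (EI). Finally, for targets of infinite description length, no oracle prevents arbitrarily slow rates (BST, Corollary 5).

## A State of the art and definitions

### A.1 Logical notations

The symbols $\top$ and $\bot$ denote a fixed tautology and its negation. A statement is *refutable* if its negation is a theorem.

Property (EI) says that every disjoint pair of r.e. sets can be mapped computably into the pair (theorems, refutable statements). It is equivalent to the usual definition of effective inseparability. By Rosser's construction, it holds for every consistent r.e. theory that interprets Robinson arithmetic (Smullyan, 1961; see also Cheng, 2022).

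### A.2 Recursion theory

We use the recursion theorem with parameters and the following facts (see Soare, 2016).

**(P1)** $X$ has PA degree if and only if every partial computable $\{0,1\}$-valued function has a total $X$-computable $\{0,1\}$-valued extension.

**(P2)** Let $k\ge2$. If $X$ computes a total $f:\mathbb N\to\{0,\dots,k-1\}$ with $f(z)\ne\varphi_z(z)$ whenever $\varphi_z(z)$ is defined, then $X$ has PA degree (Jockusch, 1989).

**(P3)** Some low set has PA degree (Jockusch & Soare, 1972). Every r.e. set of PA degree computes $K$, by Arslanov's completeness criterion. Some high r.e. set does not compute $K$, by a theorem of Sacks. Here *low* means $X'\equiv_TK$ and *high* means $X'\ge_TK'$.

## B Proof details

### B.1 Proof of Theorem 1: case 1, and the upper bound of case 2

**Case 1.** Using $K$, output the first consistent $H_j$ with $j\le n$ that proves all the examples, or the examples themselves if there is none. For $n\ge j^*$, the output differs from $A^*$ exactly when some consistent $H_i$ with $i<j^*$ proves all the examples. Hence

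$$(1-\gamma)^n\le P(A_n\ne A^*)\le j^*(1-\gamma)^n.\tag{1}$$

For the lower bound, take a statement $p$ undecided by $\mathfrak Z$, and consider the uniform distributions on $\{\top,p\}$ and on $\{\top,\neg p\}$. Both produce the sample $(\top,\dots,\top)$ with probability $2^{-n}$. The output on this sample has loss at least $1/2$ for one of them. One of the two distributions is therefore bad for infinitely many $n$.

**Upper bound of case 2.** List all statements as $s_1,s_2,\dots$. Consider the partial computable function which, given $j$, a finite set $F$ and a statement $s$, searches for proofs of $s$ and of $\neg s$ from $H_j\cup F$. It returns 1 if a proof of $s$ comes first, and 0 if a proof of $\neg s$ comes first. By (P1) it has a total $X$-computable $\{0,1\}$-valued extension $f$.

For each $j$, start from $F_0=\emptyset$. Obtain $F_k$ from $F_{k-1}$ by adding $s_k$ if $f(j,F_{k-1},s_k)=1$, and $\neg s_k$ otherwise. Let $C_j$ be the set of those $s_k$ for which the answer was 1. The sets $C_j$ are uniformly $X$-decidable.

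If $H_j\cup F_{k-1}$ is consistent, so is $H_j\cup F_k$. Indeed, if $s_k$ is decided then $f$ follows the decision, and otherwise both choices are consistent. So for consistent $H_j$, the set $C_j$ is consistent and contains every consequence of $H_j$.

The learner takes the least $j\le n$ such that $\ell_{H_j}(\bot)>n$ and $C_j$ contains all the examples. It outputs the finite set $C_j\cap\{s_1,\dots,s_t\}$, where $t$ is the largest index of an example. If there is no such $j$, it outputs the examples.

Let $j_0\le j^*$ be least such that $H_{j_0}$ is consistent and $M(C_{j_0})=1$. For large $n$, every inconsistent $H_j$ with $j<j_0$ is discarded. Each consistent one survives with probability $M(C_j)^n$, where $M(C_j)<1$. So $j_0$ is selected with probability at least $1-Ce^{-cn}$.

On this event $A_n$ is consistent, and it contains a fresh example $e_{n+1}$ unless the index of $e_{n+1}$ strictly exceeds those of $e_1,\dots,e_n$. By exchangeability, the latter event has probability at most $1/(n+1)$. □

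### B.2 Three lemmas for the lower bounds

Fix an $X$-learner. Measures on statements are ordered pointwise, $|\mu|$ is the total mass of $\mu$, and $\Delta(e)$ is the unit mass at $e$. For $|\mu|\le1$, let $\mu^n$ be the product measure on samples, and put

$$L_n^\mu=\mu\{e:A_n\nvdash e\text{ or }A_n\vdash\neg e\},$$

$$\mathrm{risk}_n(\mu)=\int L_n^\mu\,d\mu^n,\qquad \mathrm{pos}_n(\mu)=\mu^n(L_n^\mu>0),\qquad \mathrm{inc}_n(\mu)=\mu^n(A_n\vdash\bot).$$

These three quantities are nondecreasing in $\mu$. For a probability distribution they equal $\mathbb E L_n$, $P(L_n>0)$ and $P(A_n\vdash\bot)$, and the last is a lower bound for the other two.

A *condition* is a finitely supported measure $\mu$ with rational weights and $|\mu|<1$. An integer $m\ge1$ is *admissible* for $\mu$ if $2^{-m}\le1-|\mu|$. In that case set

$$\mu[m]=\mu+(1-|\mu|-2^{-m})\,\Delta(\top),$$

which is a condition of mass $1-2^{-m}$.

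**Lemma 2:** *Let $A$ be a consistent finite axiom set, and let $\mathcal C$ be a nonempty set of conditions supported on consequences of $A$. Let $Q_1,Q_2,\dots$ be properties of measures, each preserved when the measure increases. Assume that for every $\mu\in\mathcal C$ and every admissible $m$, there are $n\ge m$ and $\mu'\in\mathcal C$ with $\mu'\ge\mu[m]$ and $Q_n(\mu')$.*

*(a) Some distribution $M$ supported on consequences of $A$ satisfies $Q_n$ for infinitely many $n$.*

*(b) Assume also that, for each fixed $\mu$, one can compute from $m$ a finite set of consequences of $A$ containing the support of such a $\mu'$. Then, for any $g$ as in Theorem 3, $M$ can be chosen in $\mathcal M(g)$.*

**Proof:** Start with any $\mu_1\in\mathcal C$. Given $\mu_k$, choose an admissible $m_k$ larger than the previous ones, and let $\mu_{k+1}\ge\mu_k[m_k]$ satisfy $Q_{n_k}$ with $n_k\ge m_k$. The increasing limit $M$ has mass 1 and satisfies every $Q_{n_k}$. This proves (a).

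For (b), let $h_k(m)$ be the maximum of $\ell_A$ over $\top$ and the finite set computed for $\mu_k$ and $m$. All these statements have proofs from $A$, so $h_k$ is computable on the admissible integers. Since $g$ has no computable majorant, $g(m)\ge h_k(m)$ for infinitely many $m$. Choose $m_k$ among these, and take $\mu_{k+1}$ supported in the corresponding finite set.

Let $m_k\le m<m_{k+1}$. Every statement in the support of $\mu_{k+1}[m_{k+1}]$ has $\ell_A\le g(m_k)\le g(m)$. Since $M\ge\mu_{k+1}[m_{k+1}]$, we get $M\{\ell_A>g(m)\}\le2^{-m_{k+1}}\le2^{-m}$. □

Let $\eta=(\eta_n)$ be a computable sequence of positive rationals. An *$\eta$-lock* is a pair $(\mu_0,n_0)$, where $\mu_0$ is a condition supported on theorems, such that $\mathrm{inc}_n(\mu)\le\eta_n$ for all $n\ge n_0$ and all conditions $\mu\ge\mu_0$ supported on theorems.

**Lemma 3:** *If there is no $\eta$-lock, some distribution $M$ supported on theorems gives $P(A_n\vdash\bot)>\eta_n$ infinitely often. If the learner has no oracle and $g$ is as in Theorem 3, then $M$ can be chosen in $\mathcal M(g)$.*

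**Proof:** Apply Lemma 2 with $A=\emptyset$, with $\mathcal C$ the set of all conditions supported on theorems, and with $Q_n$ the property $\mathrm{inc}_n>\eta_n$. A suitable pair $(n,\mu')$ exists because $(\mu[m],m)$ is not a lock. For a learner without oracle, the suitable pairs form an r.e. set, uniformly in $m$, so one can be found by search. □

When a lock exists, the learner also avoids some statements that are in fact consistent.

**Lemma 4:** *Suppose that $X$ does not compute $K$ and that $(\mu_0,n_0)$ is an $\eta$-lock. Let $D_x$ and $W_x$ be uniformly $X$-r.e. sets of statements. Assume that for $x\in K$, the members of $D_x$ are theorems and those of $W_x$ are refutable. Then there is $x\notin K$ such that*

$$(\mu_0+\nu)^n(A_n\text{ proves a member of }W_x)\le\eta_n\tag{2}$$

*for all $n\ge n_0$ and all conditions $\mu_0+\nu$ with $\nu\ge0$ supported on $D_x$.*

**Proof:** Let $U$ be the set of $x$ for which (2) is violated. A violation is witnessed by $n$, by $\nu$, by finitely many enumerations into $D_x$ and $W_x$, and by finitely many runs of the learner and proofs. So $U$ is $X$-r.e.

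If $x\in K$, then $\mu_0+\nu$ is supported on theorems, and the event in (2) implies $A_n\vdash\bot$. The lock thus gives $U\cap K=\emptyset$. If $U$ were the whole complement of $K$, then $X$ would compute $K$. So some $x$ lies in neither set. □

### B.3 Proof of Theorem 1, case 3, and of Theorem 3

Suppose that $X$ does not have PA degree, so that it does not compute $K$ either. Take $\eta_n=1/2$. If there is no $\eta$-lock, Lemma 3 gives all the required conclusions, because $R(n)<1/2$ for large $n$. So let $(\mu_0,n_0)$ be a lock.

**Step 1: choosing the target.** Apply Lemma 4 with $D_x$ the set of theorems and $W_x=\{\neg\rho_x\}$. Fix the resulting $x\notin K$. By Lemma 1, $A=\{\neg\rho_x\}$ is consistent.

Call a condition $\mu$ *cautious* if

$$(\mu+\nu)^n(A_n\vdash\neg\rho_x)\le1/2$$

for all $n\ge n_0$ and all conditions $\mu+\nu$ with $\nu\ge0$ supported on theorems. Then:

- (C1) $\mu_0$ is cautious;
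- (C2) a condition obtained from a cautious one by adding mass on theorems is cautious;
- (C3) the set of conditions that are not cautious is $X$-r.e.

Let $\mathcal C$ be the set of cautious conditions supported on consequences of $A$. Let $Q_n$ be the property "$\mathrm{risk}_n>R(n)$ and $\mathrm{pos}_n\ge1/16$". We verify the hypothesis of Lemma 2.

**Step 2: candidate extensions.** Let $\mu\in\mathcal C$, let $m$ be admissible, and put $w=2^{-m}$. Let $n$ be the least integer with $n\ge\max(m,n_0)$ and $R(n)<w/32$. Put $N=2n$ and $v=w(1-\frac1{4n})$. Identify $\{0,1\}^N$ with $\{0,\dots,2^N-1\}$.

Apply (EI) to the function sending $(N,z,i)$ to the $i$-th bit of $\varphi_z(z)$, defined when $\varphi_z(z)$ halts with a value below $2^N$. For $1\le i\le N$, set

$$q^1_{z,i}=(\rho_x\to\sigma_{N,z,i}),\qquad q^0_{z,i}=(\rho_x\to\neg\sigma_{N,z,i}).$$

Each of these two statements follows from $A$, and together they imply $\neg\rho_x$. For $u\in\{0,1\}^N$, define

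$$\mu_{z,u}=\mu[m]+\frac vN\sum_{i=1}^N\Delta(q^{u_i}_{z,i}).$$

This is a condition of mass $1-w/(4n)$. If $\varphi_z(z)=u$, all the $q^{u_i}_{z,i}$ are theorems, so $\mu_{z,u}$ is cautious by (C2).

**Step 3: for some $z$, every $\mu_{z,u}$ is cautious.** Suppose not. By (C3), $X$ then computes a total function $f:\mathbb N\to\{0,1\}^N$ such that $\mu_{z,f(z)}$ is never cautious. By Step 2, $f(z)\ne\varphi_z(z)$ for all $z$. By (P2), $X$ has PA degree, a contradiction. Fix a $z$ as claimed.

**Step 4: choosing $u$.** Let $Y$ be the fraction of indices $i\le N$ such that $A_n\nvdash q^{u_i}_{z,i}$.

Let $\lambda$ be the measure on the disjoint union of the support of $\mu[m]$ and $\{1,\dots,N\}$ which agrees with $\mu[m]$ on the first part and gives weight $v/N$ to each index. Then $\mu_{z,u}$ is the image of $\lambda$ when each index $i$ is replaced by $q^{u_i}_{z,i}$. We integrate against the product of $\lambda^n$ and the uniform law on $u$.

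For each $u$, caution shows that the event $G=\{A_n\nvdash\neg\rho_x\}$ has mass at least

$$\Big(1-\frac1{4n}\Big)^n-\frac12\ge\frac14.$$

Fix the $n$ draws from $\lambda$, and the bits of $u$ at the indices drawn. This determines $A_n$, and hence whether $G$ holds. At least $N/2$ indices were not drawn, and their bits are still uniform. On $G$, the set $A_n$ proves at most one of $q^0_{z,i}$ and $q^1_{z,i}$ for each $i$. So on $G$ the conditional mean of $Y$ is at least $1/4$.

It follows that some $u$ satisfies $\int Y\,d\mu_{z,u}^n\ge1/16$. Put $\mu'=\mu_{z,u}\in\mathcal C$. Since $L_n^{\mu'}\ge vY$ and $Y\le1$,

$$\mathrm{risk}_n(\mu')\ge\frac v{16}\ge\frac{3w}{64}>R(n),\qquad\mathrm{pos}_n(\mu')\ge\frac1{16}.$$

Lemma 2(a) now proves case 3 of Theorem 1, including its last assertion.

**Step 5: the effective version.** Suppose that the learner has no oracle and that $R$ is computable. For fixed $\mu$, the integers $n$ and $N$ are computable from $m$, and the set in (C3) is r.e.

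By the recursion theorem, compute from $m$ an index $z$ such that $\varphi_z(z)$ searches for a $u$ with $\mu_{z,u}$ not cautious, and returns the first one found. By Step 2 this search cannot succeed. So this $z$ has the property of Step 3.

The finite set formed by the support of $\mu[m]$ and the $2N$ statements $q^b_{z,i}$ is computable from $m$. It consists of consequences of $A$ and contains the support of $\mu'$. Lemma 2(b) proves Theorem 3. □

### B.4 Proof of Theorem 1: the lower bounds of case 2

Suppose that $X$ has PA degree and does not compute $K$. We run the argument with $\eta_n=1/n$ to bound $\mathbb E L_n$, and with $\eta_n=1/2$ to bound $P(L_n>0)$. In either run, if there is no $\eta$-lock, Lemma 3 gives the conclusion. So let $(\mu_0,n_0)$ be an $\eta$-lock.

**Step 1: choosing the target.** Fix a partial computable $\{0,1\}$-valued function $\psi$ with no total computable extension. By (P1), it has a total $X$-computable $\{0,1\}$-valued extension $f$.

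Define a partial computable function $\chi(x,z,b)$, for $b\in\{0,1\}$, as follows. Wait until $x$ enters $K$, say at stage $t$. Return 0 if $\psi(z)$ halts within $t$ steps with value $1-b$, and return 1 otherwise. With the statements given by (EI), set

$$q_{x,z,b}=(\rho_x\to\sigma_{x,z,b}),\qquad D_x=\{\top\}\cup\{q_{x,z,f(z)}:z\in\mathbb N\},$$

$$W_x=\{q_{x,z,b}:\text{for some }s,\ x\notin K_s\text{ and }\psi(z)=1-b\text{ within }s\text{ steps}\}.$$

Suppose that $x$ enters $K$ at stage $t$. Since $f$ extends $\psi$, we have $\chi(x,z,f(z))=1$ for all $z$, so $D_x$ consists of theorems. If $(z,b,s)$ is as in the definition of $W_x$, then $s<t$, so $\chi(x,z,b)=0$. As $\rho_x$ is a theorem, $q_{x,z,b}$ is then refutable.

Lemma 4 therefore gives an $x\notin K$ satisfying (2). The set $A=\{\neg\rho_x\}$ is consistent and proves all of $D_x$. Since $x\notin K$,

$$W_x=\{q_{x,z,b}:\psi(z)=1-b\}.$$

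Call a description *timid* if it proves no member of $W_x$.

**Step 2: finitely many timid descriptions miss a common member of $D_x$.** Suppose that every member of $D_x$ is proved by one of finitely many timid descriptions. Given $z$, search for a bit $b$ and a proof of $q_{x,z,b}$ from one of them. This search uses no oracle, and it always ends, since $b=f(z)$ is a solution. By timidity, the bit found equals $\psi(z)$ whenever $\psi(z)$ is defined. This gives a total computable extension of $\psi$, a contradiction.

**Step 3: extending a condition.** Let $\mathcal C$ be the set of conditions $\mu_0+\nu$ with $\nu\ge0$ supported on $D_x$. Take $\mu\in\mathcal C$ and an admissible $m$, and put $w=2^{-m}$. Choose $n\ge\max(m,n_0,4)$ with $(1-w)^{n+1}\le1/n$, and put $N=n^2$.

Choose $d_1,\dots,d_N\in D_x$ in turn. There are finitely many samples of size $n$ made of statements from the support of $\mu[m]$ and from $\{d_1,\dots,d_{i-1}\}$. By Step 2, we can take $d_i$ so that no timid output on any of these samples proves it.

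For $0\le\epsilon<1$, set

$$M_\epsilon=\mu[m]+(1-\epsilon)\frac wN\sum_{i=1}^N\Delta(d_i).$$

For rational $\epsilon>0$ this belongs to $\mathcal C$, while $M_0$ is a probability distribution. All these measures have the same finite support, so the quantities considered are continuous in $\epsilon$. In particular, (2) gives $P(A_n\text{ is not timid})\le\eta_n$ under $M_0$.

**Step 4: bounding the loss under $M_0$.** Generate the sample from independent uniform variables $V_1,\dots,V_n$ on $[0,1)$. A value in

$$I_i=\big[w(N-i)/N,\ w(N-i+1)/N\big)$$

produces $d_i$, and the interval $[w,1)$ is divided according to $\mu[m]$. Let $V=\min_kV_k$.

If $I_i$ lies entirely below $V$, the sample is one of those considered when $d_i$ was chosen, so a timid $A_n$ does not prove $d_i$. These intervals have total length at least $\min(V,w)-1/N$. Therefore, whether or not $A_n$ is timid,

$$L_n\ge\min(V,w)-\frac1N-V\,\mathbf 1\{A_n\text{ is not timid}\}.$$

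We have

$$\mathbb E\min(V,w)=\frac{1-(1-w)^{n+1}}{n+1}\ge\frac1n-\frac2{n^2},\qquad\mathbb E V^2=\frac2{(n+1)(n+2)}\le\frac2{n^2}.$$

For $\eta_n=1/n$, the Cauchy–Schwarz inequality and $n\ge4$ give

$$\mathrm{risk}_n(M_0)\ge\frac1n-\frac3{n^2}-\frac{\sqrt2}{n^{3/2}}>\frac1n-\frac3{n^{3/2}}.$$

For $\eta_n=1/2$, note that $L_n>0$ whenever $A_n$ is timid and no $V_k$ lies in $I_N$. Hence

$$\mathrm{pos}_n(M_0)\ge\frac12-\frac nN>\frac1{16}.$$

**Step 5: concluding.** In each run, the strict inequality persists for $\mu'=M_\epsilon$ with a small rational $\epsilon>0$. Apply Lemma 2(a), with $Q_n$ the property $\mathrm{risk}_n>1/n-3n^{-3/2}$ in the first run, and $\mathrm{pos}_n>1/16$ in the second. This gives the required distributions in $\mathcal M_1$. □

### B.5 Proof of Theorem 2

**Step 1: $H_j$ is accepted.** For large $n$ we have $j\le n$ and $g(m_n^2)\le\delta_n$, and (T) gives

$$p_n:=M\{\ell_{H_j}>\delta_n\}\le2^{-m_n^2}.$$

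Since $H_j$ is consistent, it is rejected only if more than $n/m_n$ examples lie in this set. A union bound over subsets of $\{1,\dots,n\}$ bounds the probability of rejection by

$$2^np_n^{\,n/m_n}\le2^{-n(m_n-1)}.$$

**Step 2: incorrect predecessors are rejected.** For large $n$, each of the finitely many inconsistent $H_i$ with $i<j$ has $\ell_{H_i}(\bot)\le\delta_n$, and is rejected.

Let $\beta>0$ be the least nonzero loss of a consistent $H_i$ with $i<j$, with $\beta=1$ if there is none. Put $k_n=\lfloor n/m_n\rfloor$. A consistent $H_i$ with $i<j$ and nonzero loss is accepted only if it proves at least $n-k_n$ examples. This has probability at most $\binom n{k_n}(1-\beta)^{n-k_n}$.

**Step 3: concluding.** For large $n$, outside an event of probability at most

$$\epsilon_n=2^{-n(m_n-1)}+j\binom n{k_n}(1-\beta)^{n-k_n},$$

the core is a consistent $H_i$ with $i\le j$ and zero loss. It then proves the support of $M$, and in particular the appended examples.

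Since $m_n\to\infty$, we have $k_n=o(n)$ and $\binom n{k_n}=e^{o(n)}$. Hence $\limsup_n\frac1n\ln\epsilon_n\le\ln(1-\beta)<0$, which proves point 1.

If $j=j^*$, every consistent predecessor has nonzero loss. Then $\beta=\gamma$, and the core equals $A^*$ outside the exceptional event. The Borel–Cantelli lemma completes point 2. □
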